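# The Cost of Certifying a Nondegenerate Minimum from Function Values and Gradient Enclosures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a smooth function of $n$ variables have a single global minimizer on a box, interior and with positive definite Hessian $H$. We study the least number of evaluations, per unit of $\ln(1/\varepsilon)$ as $\varepsilon\to0$, that encloses the minimum to within $\varepsilon$. For lower bounds built from first order cones, such as centered forms and admissible simplexes, this rate is $\sqrt{\operatorname{per}|H|/\det H}$, up to a factor $C^n$ and an additive 1. We then consider all algorithms whose only information consists of values and derivatives at points and of gradient ranges on boxes. For every $H$, of condition number $\kappa$, an explicit max–min formula gives their optimal rate up to a factor $(C\ln n\kappa)^{n+1}$ and an additive 1. The permanent formula remains valid for all these algorithms when the entries of $H$ have comparable sizes, and for most orientations of any spectrum. In particular, some quadratics of condition number 2 force the rate $n^{n/4+o(n)}$. For some sparse Hessians, an algorithm that carries function values along edge paths beats every cone method by a power of $\kappa$.

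**Key Words:** Global optimization, Interval arithmetic, Cluster problem, Admissible simplex, Branch and Bound algorithm, Permanent, Oracle complexity.

## 1 Introduction

This paper concerns the work that an interval method must spend near a global minimizer. The problem is to

$$\text{enclose } f^*=\min_{x\in X}f(x)\text{ in an interval of width }\varepsilon, \tag{1}$$

where $X\subset\mathbb R^n$ is a box with nonempty interior and $n\ge2$. We assume throughout:

**(A)** $f$ is $C^\infty$ and has a single global minimizer $x^*$. This point is interior to $X$, and $H=\nabla^2f(x^*)$ is positive definite.

Messine and Lagouanelle [12] bound $f$ on a box from an interval gradient and the values at $n+1$ suitable vertices, which form an *admissible simplex*. One of their aims was to avoid the *cluster* of boxes that accumulates around a minimizer. They set aside the best choice of vertices and the use of more vertices. Baumann's centered form [2], compared with theirs in [9], and the kite [18] use the same kind of information. We ask how far any use of this information can go.

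Du and Kearfott [4] related the cluster to the order of the enclosure. Neumaier [13] and Wechsung, Schaber and Barton [19] estimate its size by covering an ellipsoid with cubes whose width comes from a given error bound. Such estimates do not say what other points, boxes or tests could achieve. Enclosures of higher derivatives can be used to exclude the cluster [16].

Lower bounds valid for all algorithms are known when the information is function values and one Lipschitz constant: see Hansen, Jaumard and Lu [8], Bachoc, Cesari and Gerchinovitz [1], and Zhao [20]. We borrow from them the principle of hiding a dip in the function, placed at random as in [20]. Their bounds do not cover gradient enclosures, which sharpen as boxes shrink and constrain the dip on whole boxes. We know of no earlier bound on the size of the cluster that holds for all algorithms using such enclosures.

Write $|H|=(|H_{ij}|)$, let $\kappa$ be the spectral condition number of $H$, and put

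$$\Lambda=\sqrt{\frac{\operatorname{per}|H|}{\det H}}\ \ge1 .$$

A *rate* is a number of evaluations divided by $\ln(1/\varepsilon)$, as $\varepsilon\to0$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Under (A) we prove the following.

- For methods that bound $f$ by first order cones, with any boxes and any points, the optimal rate lies between $c^n\Lambda-1$ and $C^n\Lambda$. Admissible simplexes attain the upper bound after a diagonal scaling (Theorems 2 and 4).
- For arbitrary algorithms using only point evaluations and gradient ranges, the optimal rate lies between $c^nQ-1$ and $(C\ln n\kappa)^{n+1}Q$, where $Q$ is given by (8) (Theorems 3 and 5).
- If the entries of $H$ have comparable sizes, and for 99% of the orientations of any spectrum, $Q\ge c^n\Lambda$. No such algorithm then improves on admissible simplexes by more than a factor $C^n$ and an additive 1 (Theorem 6).

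Section 2 gives the basic tools, section 3 the lower bounds and section 4 the algorithms. Section 5 treats dense and sparse Hessians.

## 2 Underestimating cones and certificates

Boxes have edges parallel to the axes and may be degenerate. For a box $B\subset X$, let $G_i(B)=[g_i^L(B),g_i^U(B)]$ be the exact range of $\partial_if$ on $B$. We write $w(\cdot)$ for the width of an interval, $|u|$ for the vector of absolute values and $\|u\|$ for the Euclidean norm. For $y\in B$, the *cone*

$$\ell_{y,B}(x)=f(y)+\sum_i\min\{g_i^L(B)(x_i-y_i),\ g_i^U(B)(x_i-y_i)\}$$

underestimates $f$ on $B$. When $y$ is a vertex, it is the affine underestimation of [12].

**Definition 1.** A *point query* returns $f$ and all its derivatives at a point of $X$. A *box query* returns $G_1(B),\dots,G_n(B)$. A finite set of queries is an *$\varepsilon$-certificate* if every smooth function giving the same answers as $f$ is at least $f^*-\varepsilon$ on $X$. A finite set of cones is a *cone $\varepsilon$-certificate* if, at each $x\in X$, one of them is defined and is at least $f^*-\varepsilon$.

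Let $N(\varepsilon)$ and $N_c(\varepsilon)$ be the least sizes of these two kinds of certificate. We denote by $\rho^-,\rho^+$ the lower and upper limits of $N(\varepsilon)/\ln(1/\varepsilon)$, and by $\rho_c^-,\rho_c^+$ those of $N_c(\varepsilon)/\ln(1/\varepsilon)$. Clearly $N\le2N_c$.

*Remark.* Suppose an algorithm solves (1) without error for all smooth functions, using only these queries. Then it holds an $\varepsilon$-certificate when it stops. This covers randomization, local search, monotonicity tests, pruning and the sharing of information between boxes. It also covers overestimated gradient enclosures, if only their validity is used. It does not cover methods that use slopes, Hessian enclosures or other information from the formula of $f$.

We take $x^*=0$ and $f^*=0$. A positive diagonal scaling of the variables changes neither the rates nor $\Lambda$, and we choose one as follows.

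**Property 1** *After a positive diagonal scaling, $P=|H|$ is doubly stochastic. In these variables $\|H\|\le\|P\|=1$ and*

$$P_{ii}\ge\max_jP_{ij}^2\ge n^{-2},\qquad e^{-n/2}\le\Lambda\sqrt{\det H}\le1 . \tag{2}$$

*The least eigenvalue $\lambda$ of the scaled Hessian is at least $1/(n^2\kappa)$, where $\kappa$ refers to the original variables.*

*Proof.* The function $\frac12r^T|H|r-\sum\ln r_i$ is coercive and strictly convex in $\ln r$. At its minimizer $r_i(|H|r)_i=1$, so $H_{ij}\mapsto r_iH_{ij}r_j$ is the required scaling.

Positive definiteness gives $P_{ij}^2\le P_{ii}P_{jj}\le P_{ii}$. The theorem of Egorychev and Falikman [6, 7] states that $\operatorname{per}P\ge n!/n^n$ for doubly stochastic $P$. Thus $e^{-n}\le\operatorname{per}P\le1$. Finally, $r_i^2$ is $P_{ii}\ge n^{-2}$ divided by an original diagonal entry, which gives the bound on $\lambda$. ∎

This is Sinkhorn's scaling [17], used to estimate permanents in [10]. We work in these variables until section 5. Put $E=\{x:x^THx\le n\}$, so that $\operatorname{vol}E\le(2\pi e)^{n/2}/\sqrt{\det H}$. Fix a cube $U\subset X$ centered at $0$ on which

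$$\frac{\partial_i\partial_jf}{H_{ij}}\ge\frac12\ \text{ if }H_{ij}\ne0,\qquad \sum_j|\partial_i\partial_jf|\le2,\qquad \tfrac14x^THx\le f(x)\le x^THx . \tag{3}$$

**Property 2** *If $B$ meets $U$, then for each $i$ the box $B\cap U$ has two vertices $v^{i,\pm}$ such that, for all $x\in B\cap U$,*

$$g_i^U(B)-\partial_if(x)\ge\tfrac12\sum_jP_{ij}|x_j-v_j^{i,+}|,\qquad \partial_if(x)-g_i^L(B)\ge\tfrac12\sum_jP_{ij}|x_j-v_j^{i,-}| . \tag{4}$$

*Moreover, for $x,y\in B\cap U$,*

$$f(x)-\ell_{y,B}(x)\ge\tfrac14|x-y|^TP|x-y| . \tag{5}$$

*If $x\in B\cap U$ and $y\in B\setminus U$, the same lower bound holds with $y$ replaced, on the right, by the point where $[x,y]$ leaves $U$.*

*Proof.* Let $v_j^{i,+}$ be the upper endpoint if $H_{ij}\ge0$ and the lower one otherwise. Let $v^{i,-}$ be the opposite vertex. Starting from $x$, move the coordinates with $H_{ij}\neq0$ to those of $v^{i,\pm}$. Then (3) gives (4).

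Put $u=x-y$. Then $f(x)-\ell_{y,B}(x)=\sum_i|u_i|\int_0^1d_i(t)\,dt$, where $d_i(t)\ge0$ is one of the two left sides of (4) at $y+tu$. For a vertex $v$ of $B\cap U$, the number $v_j$ is not strictly between $x_j$ and $y_j$. So $|y_j+tu_j-v_j|$ has mean at least $|u_j|/2$, which proves (5). If $y\notin U$, integrate only over the part of the segment inside $U$. ∎

The next property prevents a query from being counted at too many scales. Put $R=100n^2$. Let $z$ be a centered Gaussian vector in $\mathbb R^n$ whose covariance has largest eigenvalue $\sigma^2$. Call a point $p$ *active at scale* $\tau$ if

$$R^{-4}\le\frac{\|p\|}{\tau(1+\sigma)}\le R^4 .$$

A given point is active for at most $C\ln n$ of the scales $\tau=2^{-k}$.

**Property 3** *With probability at least $1-3/R$, every inactive $p$ with $\|p-\tau z\|\le R\tau$ satisfies $\|p\|\le\tau/R$.*

*Proof.* Take $\tau=1$. Except with probability $n/R^2\le1/R$, we have $\|z\|\le R\sigma$. Such a $p$ then has $\|p\|\le R(1+\sigma)$, and being inactive it has $\|p\|<R^{-4}(1+\sigma)$.

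If $\sigma\le R^2$, this is at most $1/R$. If $\sigma>R^2$, the existence of $p$ forces $\|z\|\le2\sigma/R$. Projecting on the leading eigenvector shows that this has probability at most $2/R$. ∎

## 3 Lower bounds for global minimum enclosure

### 3.1 Cone certificates

By (5), a cone is accurate only on a translate of a sublevel set of $|u|^TP|u|$. This set need not be convex, since $P$ need not be positive semidefinite. Its volume is nevertheless small.

**Property 4** *The set $K=\{u:|u|^TP|u|\le23n\}$ has volume at most $C^n$.*

*Proof.* We first show that

$$\det(I+P)\ge(2e)^{-2n}. \tag{6}$$

The proof combines Price's bound for diagonally dominant determinants [14] with a random ordering, as in [15].

Given an ordering $\prec$ of the indices, put $T_{ik}=\sum_{j\succeq k}P_{ij}$. In Gaussian elimination in this order, the pivot of $i$ is $1+P_{ii}-\sum_{j\prec i}P_{ij}\zeta_j$. Here $\zeta$ solves

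$$\zeta_k+\sum_{j\prec i}P_{kj}\zeta_j=P_{ki}\qquad(k\prec i).$$

The equation for a largest $|\zeta_k|$, together with the unit row sums, shows that $|\zeta_k|\le1$. So the pivot is at least $T_{ii}$, and $\det(I+P)\ge\prod_iT_{ii}$.

For fixed $i$, the numbers $T_{ik}$ with $P_{ik}>0$ are the right endpoints of a partition of $[0,1]$ into intervals of lengths $P_{ik}$. Hence

$$\sum_kP_{ik}\ln T_{ik}\ge\int_0^1\ln t\,dt=-1 .$$

Let $T'$ refer to the ordering in which $i$ and $k$ are exchanged. Then $T_{ik}\le P_{ik}+T'_{ii}\le2\sqrt{T'_{ii}}$, because $P_{ik}^2\le P_{ii}\le T'_{ii}\le1$. Averaging over all orderings gives $-1\le\ln2+\frac12\mathbb E\ln T_{ii}$, and (6) follows.

For $u>0$ put $\omega=(I+P)\ln u$. The weighted arithmetic–geometric mean inequality gives $u^TPu\ge\sum_ie^{\omega_i}$. Also $\sum_i\omega_i=2\sum_i\ln u_i$. Changing variables in each orthant,

$$\int_{\mathbb R^n}e^{-|u|^TP|u|}du\le\frac{2^n}{\det(I+P)}\Big(\int_{\mathbb R}e^{t/2-e^t}dt\Big)^n=\frac{(2\sqrt\pi)^n}{\det(I+P)} .$$

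The volume of $K$ is at most $e^{23n}$ times this integral. ∎

**Theorem 2.** *Under (A), $\rho_c^-\ge c^n\Lambda-1$. This remains true if only the distinct points $y$ of the cones are counted, and boxes are free.*

*Proof.* Fix a cone $\varepsilon$-certificate and a scale $\tau=2^{-k}\in[\sqrt\varepsilon,\tau_0]$, where $\tau_0$ is small and depends only on $f$. Let $z$ be centered Gaussian with covariance $H^{-1}$. By (2), its density is at most $1/\Lambda$. Markov's inequality gives $z\in2E$ with probability at least $3/4$. So with probability at least $1/2$, both $z\in2E$ and the conclusion of Property 3 hold. Assume this.

At $x=\tau z$ we have $f(x)+\varepsilon\le5n\tau^2$, and some cone satisfies $\ell_{y,B}(x)\ge-\varepsilon$. By (2), $|u|^TP|u|\ge\|u\|^2/n^2$ for all $u$. The last statement of Property 2 therefore forces $y\in U$ when $\tau_0$ is small. By (5), the vector $u=z-y/\tau$ satisfies $|u|^TP|u|\le20n$, and hence $\|u\|\le R$.

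If $y$ is active, then $z\in y/\tau+K$. If not, then $\|y/\tau\|\le1/R$, so $|z|^TP|z|\le20n+3$ and $z\in K$. Let $N_\tau$ be the number of active points. Property 4 gives

$$\tfrac12\le(N_\tau+1)\,C^n/\Lambda .$$

There are $\frac12\log_2(1/\varepsilon)-O(1)$ scales, and each point is active for at most $C\ln n$ of them. Summing over the scales and decreasing $c$ proves the theorem. ∎

### 3.2 Arbitrary certificates

A general certificate may chain enclosures from many boxes, and its cost involves a finer quantity. For $t\in[0,\infty)^n$ put

$$D(t)=\sqrt{\frac{\det(H+\operatorname{diag}(t)^2)}{\det H}}\ \ge1 .$$

For $s\in(0,\infty)^n$ put $s^0=s$ and $m_0=1$. For $1\le i\le n$ define a vector $s^i$ and a number $m_i$ by

$$s^i_j=\min\Big\{s_j,\frac{n|H_{ij}|}{s_i}\Big\},\qquad m_i=\max\Big\{1,\frac{H_{ii}}{s_i^2}\Big\}. \tag{7}$$

Finally, put

$$Q=\sup_{s>0}\ \min_{0\le i\le n}\ m_iD(s^i). \tag{8}$$

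This number is invariant under diagonal scalings, since $s$ can be scaled along with $H$.

Roughly, $D(s)$ is the cost of evaluating $f$ on the grid of meshes $1/s_j$ in $E$. The term $m_iD(s^i)$ is the cost of controlling $\partial_if$ along the edges of this grid in direction $i$.

**Property 5** *Let $T=\operatorname{diag}(t)$, and let $z$ be centered Gaussian with covariance $H^{-1}$.*

*(a) For every $v$, the event $\sum_jt_j|z_j-v_j|\le21n$ has probability at most $C^n/D(t)$.*

*(b) At most $C^nD(t)$ cubes of the unit grid meet $TE$.*

*Proof.* Put $\Sigma=TH^{-1}T$, so that $D(t)^2=\det(I+\Sigma)$.

(a) A Gaussian integral gives $\mathbb E\,e^{-\|Tz-p\|^2/2}\le1/D(t)$ for every $p$. So $Tz$ lies in a given unit cube with probability at most $e^{n/8}/D(t)$. An $\ell_1$ ball of radius $21n$ meets at most $(44n)^n/n!\le C^n$ grid cubes.

(b) These cubes lie in the sum of $TE$ and the ball of radius $\sqrt n$. By comparison of support functions, this sum lies in the image under $(I+\Sigma)^{1/2}$ of the ball of radius $\sqrt{2n}$. That image has volume at most $C^nD(t)$. ∎

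Fix $s>0$ and write $\|u\|_i=\sum_js^i_j|u_j|$, so that $\|u\|_i\le\|u\|_0$. We attach *sites* to a set of queries.

- The sites of type $0$ are the queried points and, for each queried box and each $i$, one maximizer and one minimizer of $\partial_if$ on that box.
- The sites of type $i\ge1$ are the vertices $v^{i,\pm}$ of Property 2, for the queried boxes that meet $U$.

Each query yields at most $4n$ sites. At scale $\tau$, a site $v$ of type $i$ is *near* $x$ if $\|x-v\|_i\le20n\tau$. It is *exempt* if $m_i>1$ and $|v_i|\le\tau/s_i$.

**Property 6** *There is $\tau_0>0$, depending only on $f$ and $s$, with the following property. For every $\varepsilon$-certificate, every $\tau\in[\sqrt\varepsilon,\tau_0]$ and every $x\in2\tau E$, there is a type $i$ with at least $m_i$ non-exempt sites near $x$.*

*Proof.* Suppose not. We construct a function with the same answers and a value below $-\varepsilon$.

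Replace $f$ by $\tau^{-2}f(\tau\,\cdot)$ and rescale the boxes and sites. This preserves (3) and (4), and reduces us to $\tau=1$ and $\varepsilon\le1$. For $\tau_0$ small, the set $\{\xi:\|\xi-x\|_0\le18n\}$ lies inside the rescaled $U$.

If $m_i=1$, no site of type $i$ is near $x$. For such $i\ge1$ put $Z_i=\emptyset$. If $m_i>1$, let $Z_i$ be the set of reals within $2/(m_is_i)=2s_i/H_{ii}$ of the $i$-th coordinate of a near site of type $i$. The non-exempt sites contribute length at most $4/s_i$ to $Z_i$, and the exempt ones at most $6/s_i$.

Choose a smooth $\chi_i:\mathbb R\to[0,1]$ that vanishes in a neighborhood of $Z_i\cup\{x_i\}$ and equals $1$ outside a set of length $11/s_i$. Then

$$h_i(t)=s_i\Big|\int_{x_i}^t\chi_i\Big|$$

is smooth, and $h_i(t)\ge s_i|t-x_i|-11$. Choose a smooth $\psi$ with $-1\le\psi'\le0$, $\psi(0)=6n$ and $\psi=0$ on $[7n,\infty)$. Put

$$\varphi(\xi)=\psi\Big(\sum_ih_i(\xi_i)\Big),\qquad \tilde f=f-\varphi .$$

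The function $\varphi$ vanishes where $\|\xi-x\|_0\ge18n$. Moreover $|\partial_i\varphi|\le s_i$, and $\partial_i\varphi(\xi)=0$ when $\xi_i\in Z_i$. By (3), $\tilde f(x)\le4n-6n<-\varepsilon$.

We now compare the answers. The two functions agree in a neighborhood of every site of type $0$. So the point queries are unchanged, and $\partial_i\tilde f$ attains both endpoints of $G_i(B)$ on each queried box $B$. It remains to show that $\partial_i\tilde f(\xi)\in G_i(B)$ when $\xi\in B$ and $\partial_i\varphi(\xi)\ne0$.

Such a point has $\xi\in U$, $\|\xi-x\|_0\le18n$ and $\xi_i\notin Z_i$. Let $v$ be either vertex $v^{i,\pm}$ of $B\cap U$. If $v$ is near $x$, then $P_{ii}|\xi_i-v_i|\ge2s_i$. If not, (7) gives

$$2n\le\|\xi-v\|_i\le\frac n{s_i}\sum_jP_{ij}|\xi_j-v_j| .$$

In both cases $\sum_jP_{ij}|\xi_j-v_j|\ge2s_i$. By (4), $\partial_if(\xi)$ is at distance at least $s_i$ from both endpoints of $G_i(B)$. Hence $\partial_i\tilde f(\xi)\in G_i(B)$. So $\tilde f$ gives the same answers as $f$, a contradiction. ∎

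**Theorem 3.** *Under (A), $\rho^-\ge c^nQ-1$.*

*Proof.* Fix $s$ and put $Q_s=\min_im_iD(s^i)$. Fix an $\varepsilon$-certificate and a scale $\tau=2^{-k}\in[\sqrt\varepsilon,\tau_0]$. Let $z$ be centered Gaussian with covariance $H^{-1}$, and put $S_i=\operatorname{diag}(s^i)$.

Call a site $v$ of type $i$ active if $S_iv$ is active for the Gaussian vector $S_iz$. Let $N_{\tau,i}$ count the active sites of type $i$, and let $N_\tau=\sum_iN_{\tau,i}$.

With probability at least $3/4-3(n+1)/R\ge1/2$, we have $z\in2E$ and the conclusion of Property 3 for all $n+1$ vectors $S_iz$. On this event, an inactive site $v$ of type $i$ near $\tau z$ has $\|S_iv\|\le\tau/R$, hence $\|v\|_i\le\tau$. If $m_i>1$, then $s^i_i=s_i$ and the site is exempt. If $m_i=1$, its existence forces $\|z\|_i\le21n$.

By Property 6, one of the following therefore occurs for some $i$.

- We have $m_i=1$ and $\|z\|_i\le21n$. By Property 5(a), this has probability at most $C^n/Q_s$.
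- At least $m_i$ active sites of type $i$ are near $\tau z$. By Property 5(a) and Markov's inequality, this has probability at most $N_{\tau,i}C^n/(m_iD(s^i))\le N_{\tau,i}C^n/Q_s$.

Thus $\frac12\le(N_\tau+n+1)C^n/Q_s$.

Each query yields at most $4n$ sites, each active for at most $C\ln n$ scales. Summing over the scales and decreasing $c$ gives $\rho^-\ge c^nQ_s-1$. Now take the supremum over $s$. ∎

## 4 Optimization algorithms attaining these bounds

### 4.1 Admissible simplexes on balanced boxes

For any points $y_0,\dots,y_n$ of a box $B$, the number

$$z(B)=\min_{x\in B}\max_k\ell_{y_k,B}(x)$$

is a lower bound of $f$ on $B$. For an admissible simplex, [12, Theorem 4] gives $z(B)$ and a minimizer $x_B$ in closed form. Monotone components are first fixed at their better endpoint, and $G(B)$ is kept.

**Algorithm 1-**

- Scale the variables as in Property 1, and start a list with $X$.
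- For each new box $B$, compute $z(B)$ and $f(x_B)$. Let $\bar f$ be the least value of $f$ found.
- Select a box $B$ of the list with least $z(B)$.
  - If $\bar f-z(B)\le\varepsilon$, return $[z(B),\bar f]$.
  - Otherwise replace $B$ by its two halves along its first longest edge, and repeat.

**Theorem 4.** *Under (A), Algorithm 1 uses at most $C^n\Lambda\ln(1/\varepsilon)+O(1)$ queries and cones, where $O(1)$ depends on $f$. Hence $\rho_c^+\le C^n\Lambda$ and $\rho^+\le C^n\Lambda$.*

*Proof.* On $B$, each cone is within $e(B)=\sum_iw(B_i)w(G_i(B))$ of $f$. Hence $\bar f\le f(x_B)\le z(B)+e(B)$. The list covers $X$, so the selected box has $z(B)\le0$. If that box is bisected, then

$$f(x_B)\le e(B),\qquad e(B)>\varepsilon .$$

Let $w$ be its longest edge. We have $e(B)=O(w^2)$, and the minimizer is unique. So, apart from a number of boxes independent of $\varepsilon$, a bisected box lies in $U$ and has all its edges in $[w/2,w]$.

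By (3), $e(B)\le2nw^2$ and $x_B^THx_B\le8nw^2$. Since $\|H\|\le1$, it follows that $B\subset4wE$. Boxes of equal depth are congruent and have disjoint interiors. So at most $8^n\operatorname{vol}E\le C^n\Lambda$ of them are bisected.

As $2nw^2>\varepsilon$, there are at most $\frac n2\log_2(1/\varepsilon)+O(1)$ depths. Each box costs at most $n+3$ queries. The cones of the final list form a cone $\varepsilon$-certificate. ∎

*Remark.* For a quadratic, a cube in the scaled variables has equal products $w(B_i)w(G_i(B))$. These products are the merits of a classical subdivision rule studied in [3]. Theorems 3 and 4 also show that $Q$ is finite.

### 4.2 Transport along edge paths

The second algorithm joins each point to an evaluated point by a path that changes one coordinate at a time, like the vertex paths of [12]. Each edge receives its own gradient enclosures, shared by many paths. Propagating bounds along paths through boxes also underlies [5]. The choice of path below resembles the greedy elimination that computes the degeneracy of a graph [11].

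Let $a$ be the least power of 2 with $a\ge\sqrt{n/\lambda}$. Then $E\subset B_0=[-a,a]^n$. Put

$$L=9+2\log_2a\le C\ln(n\kappa),\qquad \eta=\frac1{96L},\qquad q(x)=\tfrac12x^THx .$$

Let $\pi_s(x)$ be obtained by truncating each $x_j$ toward zero to a multiple of $1/s_j$.

Start from $s=(256a,\dots,256a)$. As long as the minimum of $m_iD(s^i)$ is not attained at $i=0$, choose an index $i$ that attains it, record the *step* $(s,i)$, and halve $s_i$. Every step has $m_iD(s^i)\le Q$, hence $s_i^2\ge H_{ii}/Q$. So the process stops, at a vector $\bar s$ with $D(\bar s)\le Q$.

For $x\in E$, a step moves $\pi_s(x)$ along a segment in direction $i$, of length at most $1/s_i$. If $1/s_i>a$, nothing moves, and we discard the step. At most $nL$ steps remain.

**Property 7** *For each remaining step $(s,i)$, the segments of all $x\in E$ are covered by at most $(CL)^nQ$ boxes $B\subset B_0$ with $\sum_jP_{ij}w(B_j)\le2\eta s_i$. Moreover $\pi_{\bar s}(E)$ has at most $C^nQ$ points.*

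*Proof.* Put $t=s^i$ and $p=\pi_s(x)$. Choose the edges of $B$ as follows, and intersect them with $[-a,a]$.

- If $j\ne i$ and $t_j=s_j$, take $B_j=\{p_j\}$.
- If $j\ne i$ and $t_j<s_j$, take the interval containing $p_j$ in the grid of mesh $\eta/t_j$, or the whole line if $t_j=0$. Then $P_{ij}w(B_j)\le\eta s_i/n$.
- Let $B_i$ run through the intervals that meet the segment in the grid of mesh $\eta s_i/P_{ii}$.

These boxes cover the segment and satisfy the width condition.

By Property 5(b), $E$ is covered by $C^nD(t)$ cells with edges $1/t_j$, an edge being the whole line if $t_j=0$. Let $x$ vary in one cell. For $j\neq i$, the number $p_j$ stays in an interval of length $3/t_j$, so there are at most $5/\eta$ choices of $B_j$. In direction $i$, the segments stay in an interval of length $5/t_i$. Since $P_{ii}/(s_it_i)\le m_i$, there are at most $7m_i/\eta$ choices of $B_i$.

The total is at most $(C/\eta)^nm_iD(s^i)\le(CL)^nQ$. Likewise, on each cell with edges $1/\bar s_j$ the map $\pi_{\bar s}$ takes at most $4^n$ values. This gives the last assertion. ∎

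**Algorithm 2-** (at scale $\tau$; gradient ranges refer to $F=\tau^{-2}f(\tau\,\cdot)$)

- Check that $G_i(B_0)\subset[-2a,2a]$ for all $i$.
- For each step $(s,i)$ and each of its boxes $B$, check that $G_i(B)$ lies within $\eta s_i$ of the range of $\partial_iq$ on $B$.
- Check that $|F-q|\le n/64$ on $\pi_{\bar s}(E)$.
- If all checks succeed, conclude that $|F-q|\le n/16$ on $E$.

**Theorem 5.** *Under (A), the conclusion of Algorithm 2 is valid, and $\rho^+\le(C\ln n\kappa)^{n+1}Q$.*

*Proof.* Suppose that the checks succeed, and follow the path from $x\in E$ to $\pi_{\bar s}(x)$.

The first check gives $|\partial_i(F-q)|\le3a$ on $B_0$. So the initial truncation changes $F-q$ by at most $3an/(256a)\le n/64$.

On a box of the step $(s,i)$, the range of $\partial_iq$ has width at most $2\eta s_i$. Hence $|\partial_i(F-q)|\le3\eta s_i$ there, and the step changes $F-q$ by at most $3\eta$. All steps together contribute at most $3\eta nL=n/32$.

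With the last check, we obtain $|F-q|\le n/16$ on $E$. The argument uses only the answers, so it applies to every function that gives them. Such a function is positive on $\tau E\setminus\frac\tau2E$, because $q\ge n/8$ on $E\setminus\frac12E$. It is at least $-n\tau^2/16$ on $\tau E$.

As $\tau\to0$, $F$ tends to $q$ in $C^1(B_0)$. So all checks succeed for $\tau\le\tau_0$, with $\tau_0$ depending only on $f$. Run the algorithm at $\tau_0,\tau_0/2,\dots$ until $n\tau^2/16\le\varepsilon$. Outside $\tau_0E$, the function $f$ is bounded away from $0$, so a fixed finite set of cones proves it positive.

This is an $\varepsilon$-certificate. It has $\frac12\log_2(1/\varepsilon)+O(1)$ scales, and by Property 7 each costs at most $(CL)^{n+1}Q$ queries. ∎

*Remark.* The algorithms were given $x^*$, $H$ and $\tau_0$. These data can be found without affecting the bounds on the rates.

Let $k=\lfloor(\ln1/\varepsilon)^{1/(2n)}\rfloor$. Cut $X$ into $k^n$ equal boxes, form the cone at each center, and make $k$ Newton steps from the best center. This takes $o(\ln1/\varepsilon)$ queries. For small $\varepsilon$, quadratic convergence gives a point $\hat x=x^*+o(\varepsilon)$, and $\hat H=\nabla^2f(\hat x)\to H$. The scaling depends continuously on $H$, so Algorithm 1 may use $\hat H$.

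In Algorithm 2, use $\hat H$, $\tau_0=k^{-1/2}$ and $F=\tau^{-2}(f(\hat x+\tau\,\cdot)-f(\hat x))$. By continuity on the compact range of $s$, the minima $m_iD(s^i)$ stay below $2Q$, and the checks succeed at all scales used. Outside the first ellipsoid, $f-f^*$ is at least of order $1/k$, while the initial cones err by $O(k^{-2})$. If any check fails, one returns to ordinary bisection.

## 5 Dense and sparse Hessians

We return to the original variables. The first result shows that, when all variables interact, the general certificates gain little over cones.

**Theorem 6.** *Assume (A).*

*(a) Suppose that, after some diagonal scaling, all $|H_{ij}|$ are at least $1$ and their mean is at most $M$. Then*

$$(c/\sqrt M)^n\Lambda-1\le\rho^-\le\rho^+\le C^n\Lambda .$$

*(b) Let $H=O\operatorname{diag}(\lambda_1,\dots,\lambda_n)O^T$ with $O$ orthogonal. Let $\mu$ and $\sigma^2$ be the mean and variance of the $\lambda_k$, and put*

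$$\Theta=\Big(\frac{(\mu+\sigma\sqrt n)^n}{\lambda_1\cdots\lambda_n}\Big)^{1/2}.$$

*For every $O$ we have $\Lambda\le\Theta$. For a set of $O$ of Haar measure at least $0.99$, every $f$ with this Hessian satisfies*

$$c^n\Theta-1\le\rho^-\le\rho^+\le C^n\Lambda\le C^n\Theta .$$

*Proof.* By Theorems 3 and 4, it suffices to bound $Q$ from below and $\Lambda$ from above. We use two facts: $D(t)\ge\prod_jt_j/\sqrt{\det H}$, and $\operatorname{per}|H|$ is at most the $n$-th power of the mean row sum of $|H|$.

(a) Take $s_j=\sqrt n$. Then $s^i=s$ for all $i$, so $Q\ge n^{n/2}/\sqrt{\det H}\ge M^{-n/2}\Lambda$.

(b) Since $\sum_{i\ne j}H_{ij}^2\le n\sigma^2$, the mean row sum is at most $\mu+\sigma\sqrt n$. This gives $\Lambda\le\Theta$.

Each $\lambda_k$ is within $\sigma\sqrt n$ of $\mu$. If $\sigma\sqrt n\le\mu/2$, then $\Theta\le3^{n/2}$, and $Q\ge1$ suffices. Otherwise multiply $H$ by a scalar so that $\sigma^2=n$. Then $\lambda_k\le3n$ and $\Theta\le(3n)^{n/2}/\sqrt{\det H}$. Put

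$$\nu_i^2=\frac1{n-1}\sum_{j\ne i}H_{ij}^2,\qquad b_i=\min\{1,\nu_i\},\qquad \Omega_i=\prod_{j\ne i}\min\{1,|H_{ij}|/\nu_i\},$$

and take $s_j=\sqrt n\,b_j$.

For $j\ne i$, (7) gives $s^i_j\ge\sqrt n\,b_j\min\{1,|H_{ij}|/\nu_i\}$. From $H^2\preceq3nH$ we get $H_{ii}\ge b_i^2/6$, so $s^i_i\ge\sqrt n\,b_i/6$. Therefore

$$Q\ge\frac{n^{n/2}}{6\sqrt{\det H}}\ \prod_jb_j\ \min_i\Omega_i . \tag{9}$$

Let $\theta$ be row $i$ of $O$, which is a uniform unit vector. Then

$$(n-1)\nu_i^2=\tfrac12\sum_{k,l}(\lambda_k-\lambda_l)^2\theta_k^2\theta_l^2,\qquad \sum_{k,l}(\lambda_k-\lambda_l)^2=2n^3 .$$

So $\nu_i^2$ is at least a fixed convex combination of the products $(n\theta_k^2)(n\theta_l^2)$. The function $\max\{0,-\ln t\}$ is convex and nonincreasing, and $\sqrt n\,\theta_k$ has density at most $C$ on $[-1,1]$. Hence $\mathbb E\ln(1/b_i)\le C$. By Markov's inequality, $\prod_jb_j\ge c^n$ with probability at least $0.995$.

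By invariance under the orthogonal maps that fix the $i$-th axis, $(H_{ij}/\nu_i)_{j\ne i}$ is distributed as $\sqrt{n-1}\,\gamma/\|\gamma\|$, where $\gamma$ is standard Gaussian in $\mathbb R^{n-1}$. For this vector,

$$\Omega_i^{-1/2}\le e^{\|\gamma\|^2/4}\prod_j\min\{1,|\gamma_j|\}^{-1/2},$$

and the right side has expectation at most $C^n$. Markov's inequality and a union bound give $\min_i\Omega_i\ge c^n$ with probability at least $0.995$. Now (9) gives $Q\ge c^n\Theta$. ∎

*Example 1.* Let $n$ be a power of 2 and let $W$ be a symmetric Hadamard matrix. Take $X=[-1,1]^n$ and

$$f(x)=\tfrac12x^T(3\sqrt n\,I+W)x .$$

The eigenvalues of $H$ are $2\sqrt n$ and $4\sqrt n$, so $\kappa=2$. Theorem 6(a) applies with $M=4$, and $\operatorname{per}|H|\ge n!$. Hence

$$\rho^-\ge(c\,n^{1/4})^n-1 .$$

Conversely, every Hessian with $\kappa\le2$ has $\Lambda\le\Theta\le(Cn^{1/4})^n$. So the worst rate at condition number 2 is $n^{n/4+o(n)}$ in these dimensions. By contrast, one exact enclosure of the Hessian would prove this function convex, and one point query at $0$ would then settle (1) for every $\varepsilon$.

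*Example 2.* Fix $n=2m\ge4$, and let $H$ be block diagonal with $m$ blocks

$$\begin{pmatrix}1&1-\delta\\1-\delta&1\end{pmatrix},\qquad 0<\delta\le\tfrac12 .$$

Here $\asymp$ and $O(\cdot)$ hide constants that depend on $n$. We have $\kappa\asymp1/\delta$ and $\Lambda\asymp\delta^{-m/2}$. For bounded $t$, each block contributes to $D(t)$ a factor $\asymp1+\max\{t_1,t_2\}/\sqrt\delta$. The vector $s^i$ vanishes outside the block of $i$.

Let $b=s_i$ be the largest entry of $s$. If $b\ge1$, then $m_iD(s^i)=O(\delta^{-1/2})$. If $b<1$, then

$$D(s)=O\big((1+b/\sqrt\delta)^m\big),\qquad m_iD(s^i)=O\big(b^{-2}(1+b/\sqrt\delta)\big),$$

and both orders are attained when all entries of $s$ equal $b$. The first bound increases with $b$ and the second decreases. They balance at $b=\delta^{(m-1)/(2m+2)}$, so $Q\asymp\delta^{-m/(m+1)}$.

As $\kappa\to\infty$, the optimal rate for cones is therefore of order $\kappa^{n/4}$. The optimal rate for arbitrary certificates is $\kappa^{n/(n+2)}$ up to logarithmic factors, and Algorithm 2 attains it. In particular, Theorem 6 does not extend to all Hessians.

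## 6 Conclusion

Near a nondegenerate interior minimizer, the cost of first order cone enclosures is governed by $\sqrt{\operatorname{per}|H|/\det H}$. Admissible simplexes on balanced boxes reach this cost up to a factor $C^n$, and more vertices cannot do essentially better. Under the hypotheses of Theorem 6, neither can any other use of point evaluations and gradient ranges. With this information alone the cluster cannot be avoided in general, even at condition number 2. For all Hessians, formula (8) gives the optimal cost up to the factors of Theorems 3 and 5.

These results are asymptotic in $\varepsilon$ and count queries, not arithmetic operations. The constants have not been optimized, and the lower bounds are informative only when $\Lambda$ or $Q$ exceeds $c^{-n}$. We have not determined how much of the logarithmic factor in Theorem 5 is necessary. Degenerate and constrained minimizers are not treated.
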